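# The Jaccard Learning Curve of Bayesian Anytime Pareto Set Identification in Additive Gaussian Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective screening of a combinatorial library is often judged by the Jaccard similarity between the recommended and the true Pareto set. We determine how this score grows with the budget in a basic Bayesian model. A product combines one of $K$ reagents from each of $M$ components. Its $d$ objectives are sums of independent standard Gaussian reagent effects, and a pull returns only these sums, with Gaussian noise. For fixed $K,d\ge2$, fixed noise and $M\to\infty$, learning takes place at a budget $T_c$ of order $M^2/\log M$, whatever the value of $d$. After $\tau T_c$ pulls, the Jaccard score of a simple anytime algorithm converges to a value $\Psi(\tau)$ given by an explicit Poisson process. Asymptotically, no adaptive algorithm exceeds $\Psi((K-1)\tau)$, even if it knows the budget. For $K=2$, one anytime algorithm therefore attains the entire optimal learning curve. Finally, for every algorithm that reserves a fixed fraction of its pulls for uniform exploration, one posterior sample consistently estimates the realized Jaccard score.

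## 1 Introduction

In *Pareto Set Identification* (PSI), a learner samples arms with vector rewards in order to find those whose means are not dominated. Saerens et al. (2026) proposed an anytime Bayesian PSI algorithm and applied it to a combinatorial library of molecules. They measure progress by the Jaccard score and monitor it through the overlap of posteriors. Their theorems concern exact recovery with a fixed set of unstructured arms, which leaves three questions about libraries open.

1. What is the best achievable Jaccard curve?
2. Can an anytime algorithm follow it?
3. Can the learner tell its current score without ground truth?

We study these questions for additive libraries, the classical model of Free and Wilson (1964), with many components.

**Related work.** Auer et al. (2016), Crepon et al. (2024) and Kone et al. (2024) analyze unstructured PSI, and Kone et al. (2025) treat linear models. Their guarantees concern exact recovery or a tolerance in objective space. They do not determine the fraction of a growing front that can be recovered. Komiyama et al. (2025) obtain anytime error exponents for one objective that are minimax optimal up to constants. Klarich et al. (2024) apply Thompson sampling to reagent selection.

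For random binary linear programs, published bounds on the expected size of the Pareto set are $\Omega(M^{d-1})$ (Goyal and Rademacher, 2011) and, for bounded coefficients with bounded densities, $O(M^{2d-2})$ (Moitra and O'Donnell, 2011; Brunsch and Röglin, 2015).

We build on several existing ideas. Dyer and Frieze (1989) and Borst et al. (2020) bound integrality gaps by flipping logarithmically many nearly tied variables. Borgs et al. (2009) prove Poisson limits for subset sums through factorial moments. Thresholding posterior probabilities to optimize an overlap score appears in Lipton et al. (2014). Our log-determinant step is a variant of covariance selection (Dempster, 1972).

**Contributions.** In the additive Gaussian model, with $K$ and $d$ fixed and $M\to\infty$, we derive the exact learning curve of an anytime algorithm. We prove a converse for all adaptive algorithms that matches it exactly for $K=2$, and within a budget factor $K-1$ in general. We also prove that a posterior estimate of the Jaccard score is consistent under forced exploration. To our knowledge, even the order of the required budget was unknown.

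The main obstacle is that an adaptive learner can shape its posterior covariance after seeing which products nearly tie. We show that these near-ties are too evenly spread for the off-diagonal blocks of the covariance to help.

## 2 Library PSI Setting

Fix $K,d\ge2$ and $\sigma>0$.

**Definition 2.1 (Additive Gaussian Library).** The reagent effects $\xi_{m,a}\sim\mathcal N(0,I_d)$, for $m\in[M]$ and $a\in[K]$, are independent. The arms are the *products* $x\in[K]^M$, with means
$$\mu(x)=\sum_{m=1}^M\xi_{m,x_m}.$$
A pull of $x$ returns $\mu(x)$ plus independent $\mathcal N(0,\sigma^2I_d)$ noise.

**Definition 2.2 (Pareto Set and Jaccard Score).** The set $\mathcal S^\star$ contains the products $x$ for which no $y\ne x$ has $\mu(y)\ge\mu(x)$ coordinatewise. The score of a recommendation $S$ is $J(S,\mathcal S^\star)=|S\cap\mathcal S^\star|/|S\cup\mathcal S^\star|$.

Algorithms may be adaptive and randomized, and may recommend products that they have not pulled. Probabilities include the draw of the library. Limits are taken as $M\to\infty$.

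Let $\rho$ be the expected maximum of $K$ independent standard Gaussians. The *critical budget* is
$$T_c=\frac{\pi^2\rho^2K\sigma^2}{6(d-1)}\cdot\frac{M^2}{\log M}.$$

## 3 Algorithm

Let $q_x$ be the current posterior probability that $x\in\mathcal S^\star$. For a set of products $S$, define
$$\mathsf s(S)=\frac{\sum_{x\in S}q_x}{|S|+\sum_xq_x}.$$

> **Algorithm 1 (Posterior Pareto Thresholding).** For $t=1,2,\dots$:
> 1. Pull a uniformly random product.
> 2. Update the Gaussian posterior of $\xi$.
> 3. Recommend a set $\widehat{\mathcal S}_t$ that maximizes $\mathsf s$.

A maximizer can be found among the sets of products with the largest $q_x$. The algorithm uses no horizon and has no tuning parameter. We analyze its sample cost only.

## 4 Theoretical Guarantees

The limit describes a typical Pareto point, placed at the origin, and its competitors.

**Definition 4.1 (Limit Curve).** Draw $u$ on the positive part of the unit sphere of $\mathbb R^d$, with density proportional to $\prod_iu_i$. Independently draw $\mathcal E\sim\mathrm{Exp}(1)$. Let $w_0=0$, and let $(w_j)_{j\ge1}$ be a Poisson process on $\mathbb R^d\setminus[0,\infty)^d$ with intensity
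$$\mathcal E\Big(\prod_iu_i\Big)e^{-u\cdot w}.$$
With independent standard Gaussian vectors $G_j,Z_j$, put $\widehat w_j=w_j+G_j/\sqrt\tau$ and
$$q(\tau)=\mathbb P\big(\text{no }\widehat w_j+Z_j/\sqrt\tau\text{ dominates }\widehat w_0+Z_0/\sqrt\tau\ \big|\ (\widehat w_j)_{j\ge0}\big).$$
Let $\alpha\in(0,1/2)$ be the unique solution of
$$\mathbb E\big(1-\alpha/q(\tau)\big)_+=\alpha.\tag{1}$$
Set $\Psi(\tau)=\alpha/(1-\alpha)$, with $\Psi(0)=0$ and $\Psi(\infty)=1$.

The function $\Psi$ is continuous on $[0,\infty]$ and depends only on $d$. It satisfies $1-\Psi(\tau)\asymp\min\{1,\tau^{-1/2}\}$ (Lemma C.5).

**Theorem 4.2 (Learning Curve).** *If $T/T_c\to\tau\in[0,\infty]$, then Algorithm 1 satisfies*
$$J(\widehat{\mathcal S}_T,\mathcal S^\star)\to\Psi(\tau)\quad\text{in probability.}$$

**Theorem 4.3 (Adaptive Converse).** *Let $T/T_c\to\tau\in[0,\infty]$. For every sequence of algorithms using at most $T$ pulls, which may know $T$, and every $\varepsilon>0$,*
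$$\mathbb P\Big(J(\widehat{\mathcal S}_T,\mathcal S^\star)>\Psi\big((K-1)\tau\big)+\varepsilon\Big)\to0.$$
*In particular, for $K=2$, Algorithm 1 is asymptotically optimal at every $\tau$.*

**Corollary 4.4 (Sample Complexity).** *Fix $\varepsilon\in(0,1/2]$. For all sufficiently large $M$, the least budget that permits an expected Jaccard score of $1-\varepsilon$ lies between two positive multiples of*
$$\frac{\sigma^2M^2}{\varepsilon^2\log M}.$$
*The multiples depend only on $K$ and $d$.*

The proof also gives the size of the front (Corollary A.2):
$$|\mathcal S^\star|\sim\frac1{(d-1)!}\Big(\frac{T_c}{2K\sigma^2}\Big)^{d-1}\quad\text{in probability.}$$
For $d\ge3$, almost the whole front can thus be identified with far fewer pulls than it has members.

The scale $T_c$ has a short explanation. Neighbouring products on the front are at distance of order $\log M/M$, and they differ in order $\log M$ components. Their difference is therefore estimated with error of order $\sigma\sqrt{\log M/T}$. The error and the distance meet at $T\asymp T_c$. The proofs are in Appendices A–C.

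## 5 Uncertainty Quantification

Draw one library from the posterior after $T$ pulls, and let $\widetilde{\mathcal S}_T$ be its Pareto set. The learner can compute $J(\widehat{\mathcal S}_T,\widetilde{\mathcal S}_T)$. Bayes' rule gives it the same distribution as the true score. The next theorem shows that the two also agree on the individual run.

**Theorem 5.1 (Monitoring Without Ground Truth).** *Consider any algorithm that pulls independent uniform products on a prescheduled, fixed positive fraction of its rounds. Its other pulls and its recommendation are arbitrary. For every deterministic sequence of budgets $T=T(M)$,*
$$J(\widehat{\mathcal S}_T,\widetilde{\mathcal S}_T)-J(\widehat{\mathcal S}_T,\mathcal S^\star)\to0\quad\text{in probability.}$$

## 6 Discussion

In binary additive Gaussian libraries, neither adaptivity nor knowledge of the budget improves the limiting Jaccard curve. For $K>2$, they save at most a factor $K-1$ in budget. The exact saving remains open.

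The results assume a correct prior, independent objectives and many components, and we prove no rate of convergence. They do not cover the three-component experiment of Saerens et al. (2026), whose objectives need not be additive.

## Appendix A. Notation and the Local Structure of the Front

### A.1 Cited results

- **(R1)** Consider $k$ linear objectives on a subset of $\{0,1\}^n$, and one further arbitrary fixed objective. If the coefficients are independent, with quasiconcave densities on $[-1,1]$ bounded by $\phi$, then the number of Pareto optima has second moment $O((n^{2k}\phi^k)^2)$ (Brunsch and Röglin, 2015, Theorem 4 of the arXiv version).
- **(R2)** A convex 1-Lipschitz function of independent vectors, each ranging over a set of diameter at most 2, deviates from its median by $t$ with probability at most $4e^{-t^2/16}$ (Talagrand, 1995).
- **(R3)** Take $n$ i.i.d. centred vectors of dimension at most $MK$, with squared norm at most $M$ and covariance $I/K$. If $n/(M\log M)\to\infty$, their sample second moment is within $o_{\mathbb P}(1)$ of $I/K$ in operator norm (Tropp, 2012).
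- **(R4)** The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation (Kolmogorov and Rozanov, 1960).

### A.2 Gibbs measures and levels

Constants $c,C>0$ may depend on fixed parameters but never on $M$, which is taken large. Put
$$k=d-1,\quad L=\log M,\quad\Theta=\frac{\pi^2\rho M}{6kL},\quad N=(\rho M\Theta)^k,\quad N_\star=\frac N{2^kk!}.$$
Thus $T_c=K\sigma^2\rho M\Theta$.

Regard $\xi$ as an $MK\times d$ matrix, and let $1_x\in\{0,1\}^{MK}$ be the incidence vector of $x$. For $\lambda\in\mathbb R^d$, define
$$F(\lambda)=\log\sum_xe^{\lambda\cdot\mu(x)},\qquad\ell_\lambda(x)=F(\lambda)-\lambda\cdot\mu(x).$$
Then $p(x)=e^{-\ell_\lambda(x)}=\prod_mp_m(x_m)$ is a product measure, under which $\mu$ has mean $\nabla F(\lambda)$. Its entropy $H=F-\lambda\cdot\nabla F$ decreases along rays. With $X\sim p$, write
$$z_x=1_x-\mathbb E_p1_X,\qquad P_\lambda=\mathbb E_pz_Xz_X^\top,\qquad D=\operatorname{tr}P_\lambda.$$
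The matrix $P_\lambda$ is block diagonal, with norm at most 1. We use three elementary facts.

- **(E1)** $|z_x|^2\le2\ell_\lambda(x)$.
- **(E2)** Replacing $\xi$ by $\xi+\delta$ changes $\ell_\lambda(x)$ by $-z_x^\top\delta\lambda+O(|\lambda|^2\|\delta\|_F^2)$.
- **(E3)** If all log-odds within components change by at most $\gamma$, then each $p_m(a)$ and each $-\log p_m(a)$ changes by a factor at most $e^\gamma$. Also, $\ell_{s\lambda}\le s\ell_\lambda$ for $s\ge1$.

Let $\bar\mu$ be the average of $\mu$ over the library. Define the *direction* and *level* of a product by
$$u(x)=\frac{\mu(x)-\bar\mu}{\rho M},\qquad h(x)=\min_{|\lambda|\le2\Theta}\ell_\lambda(x)-h_0,$$
where
$$e^{h_0}=\Theta^k(2\pi)^{d/2}(kL)^{1/2}(\rho M/\Theta)^{k/2}\asymp\Theta^kL^{d/2}.$$

For distinct products $x_0,\dots,x_r$, put $w_j=\Theta(\mu(x_j)-\mu(x_0))$ and $e_j=1_{x_j}-1_{x_0}$. We call $x_j$ a *$B$-neighbour* of $x_0$ if $|w_j|\le B$. Let $\mathcal T_r(R)$ be the set of such tuples with $|h(x_0)|\le R$ and all $|w_j|\le R$. With $du$ the surface measure on the unit sphere, define
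$$\nu_r=e^{(r+1)h}\,du\,dh\prod_{j=1}^re^{-u\cdot w_j}dw_j.$$

Given a matrix $\Sigma$, a tuple is *$\varepsilon$-isotropic* if some $|\lambda|\le2\Theta$ satisfies
$$|\lambda/\Theta-u(x_0)|\le\varepsilon,\quad\ell_\lambda(x_0)\le h_0+h(x_0)+\varepsilon,\quad\Big|\frac{D\Theta}{\rho M}-1\Big|\le\varepsilon,\tag{2}$$
$$\Theta^2\big|z_{x_i}^\top\Sigma z_{x_j}-\mathbf 1\{i=j\}\operatorname{tr}(\Sigma P_\lambda)\big|\le\varepsilon\qquad(0\le i,j\le r).\tag{3}$$

**Theorem A.1 (Local Structure).** *Fix $r\ge0$ and $R,\varepsilon>0$.*

**(a)** *If $f$ is bounded, uniformly continuous and zero unless $|h|,|w_j|\le R$, then, summing over tuples,*
$$N^{-1}\sum f(u(x_0),h(x_0),w)\to\nu_r(f)\quad\text{in }L^1.$$

**(b)** $\lim_{B\to\infty}\limsup_MN^{-1}\mathbb E\,\#\{x\in\mathcal S^\star:|h(x)|>B\}=0$.

**(c)** $\lim_{B\to\infty}\limsup_MN^{-1}\mathbb E\,\#\{x\notin\mathcal S^\star:|h(x)|\le R,\text{ no }B\text{-neighbour dominates }x\}=0$.

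**(d)** *Let $\Sigma\succeq0$ be a random matrix with $\|\Sigma\|\le C/(\Theta^2L)$, depending arbitrarily on $\xi$. The expected number of tuples in $\mathcal T_r(R)$ that are not $\varepsilon$-isotropic is $o(N)$.*

**(e)** *The number of pairs of elements of $\mathcal T_1(R)$ whose vectors $e_1$ are not orthogonal is $o_{\mathbb P}(N^2)$.*

**Corollary A.2.** *We have $|\mathcal S^\star|/N_\star\to1$ in $L^1$. The neighbours of a uniformly chosen Pareto product converge in law to the process of Definition 4.1.*

*Proof.* By (a) and the method of moments, products have limiting weight $e^h\,du\,dh$, and their neighbours are Poisson with intensity $e^{h-u\cdot w}$. The positive orthant is empty with probability $\exp(-e^h/\prod_iu_i)$ if $u>0$, and with probability zero otherwise. Parts (b) and (c) remove the truncations in level and distance. Substitute $\mathcal E=e^h/\prod_iu_i$ and use $\int_{u>0}\prod_iu_i\,du=1/(2^kk!)$. ∎

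## Appendix B. Proof of the Local Structure Theorem

We study the library near the points $\nabla F(\lambda)$ and then integrate over $\lambda$.

The counts involved have second moments at most $M^{C_0}$, where $C_0$ depends only on $K,d,r$.

- For tuples, cover $\{|\lambda|\le2\Theta\}$ by a net of mesh $1/(2M(1+\max|\xi_{m,a}|))$. Each net point has at most $e^{h_0+C}$ products with $\ell_\lambda\le h_0+C$.
- For $\mathcal S^\star$, condition on the last objective and on all entries lying in $[-M,M]$, rescale, and apply (R1). The complementary event contributes $O(K^{2M}Me^{-M^2/2})$.

By Cauchy–Schwarz, we may therefore discard events of probability $O(M^{-\kappa})$, for a large fixed $\kappa$. In particular, we assume $\max|\xi_{m,a}|\le L$ when needed.

### B.1 Probes

Fix a large $A$. A *probe* is a vector $\lambda=b\Theta u$ with $|u|=1$ and $1/A\le b\le A$. Write
$$W_x=\Theta(\mu(x)-\nabla F(\lambda))=U_xu+\Theta V_x,\qquad V_x\perp u,\qquad\Lambda=e^{H-h_0}.$$
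Then $\ell_\lambda(x)=H-bU_x$.

The *normal data* $(u\cdot\xi_{m,a})$ determine $p$, $U_x$ and $z_x$. Let $\mathbb E_u$ denote expectation given these data. The projections $v_{m,a}$ of $\xi_{m,a}$ on $u^\perp$ are independent of the normal data. So, conditionally, $(V_x)$ is a centred Gaussian field with covariance $(z_x\cdot z_y)I_k$.

Under $p$, the vector $Y=(U_X,V_X)$ is a sum of independent centred contributions $Y_m=(U_m,V_m)$. Let $\varphi_m$ be their characteristic functions. Call the most probable reagent of a component its *leader*, and put $\mathcal I=\{m:\max_a|v_{m,a}|\le L^{1/4}\}$.

**Lemma B.1.** *Fix $A$ and $\kappa$. For each probe, the following hold outside an event of probability $O(M^{-\kappa})$.*

- **(G1)** *The sum of $\sqrt{p_m(a)}$ over all non-leaders is at most $CL$. At least $L\sqrt{\log L}$ components have a non-leader of probability at least $1/(KL)$.*
- **(G2)** $\mathbb E_p|V|^2\le CL$.
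- **(G3)** *If $H\ge L/2$, then $\sum_{m\in\mathcal I}(1-|\varphi_m(t)|^2)\ge cL\min(1,|t|^2)$ for all $|t|\le3L^2$.*

*Proof.* Let $g_m$ be the gap between the two largest values of $u\cdot\xi_{m,a}$. Its density is bounded and continuous on $[0,\infty)$. With $\phi,\Phi$ the standard normal density and distribution function, its value at zero is $K(K-1)\int\phi^2\Phi^{K-2}$. Integration by parts shows that this equals $\rho$.

Component $m$ contributes at most $Ce^{-b\Theta g_m/2}$ to the sum in (G1), and to $H$. These bounded variables have mean $O(1/\Theta)$. The number of components with $b\Theta g_m\le\log L$ is binomial, with mean of order $L\log L$. Chernoff bounds now give (G1). The quantity in (G2) is a positive Gaussian quadratic form with norm at most 1 and trace $kD\le CL$, so (G2) follows.

Call $m$ *active* if $\Theta g_m\le B_1$. For a large constant $B_1$, a Chernoff bound shows that the inactive components contribute at most $L/4$ to $H$, outside probability $M^{-\kappa}$. Then $H\ge L/2$ forces $n\ge L/(4\log K)$ active components. Each satisfies
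$$1-|\varphi_m(t)|^2\ge c(1-\cos(t\cdot\Delta_m)),\qquad\Delta_m=(\Theta g_m,\ v_{m,\rm first}-v_{m,\rm second}).$$

Given the active set, the $\Delta_m$ are independent, with densities at most $Ce^{-|\Delta|^2/5}$. Summing over the periods of the cosine gives, uniformly in $t\ne0$,
$$\mathbb P\big(m\notin\mathcal I\ \text{ or }\ 1-\cos(t\cdot\Delta_m)\le\gamma\min(1,|t|^2)\big)\le C\sqrt\gamma+o(1).$$
This happens for half of the active components with probability at most $2^n(C\sqrt\gamma+o(1))^{n/2}$. For small $\gamma$, that is below $M^{-\kappa-1}$.

Take a union bound over an $L^{-4}$-net of $\{1/L\le|t|\le3L^2\}$. Active components in $\mathcal I$ have $|\Delta_m|\le CL^{1/4}$, so the bound extends between net points. It extends to $|t|<1/L$ because there $1-\cos(t\cdot\Delta_m)\asymp(t\cdot\Delta_m)^2$. ∎

A probe is *good* if (G1)–(G3) hold and $H\ge L/2$. Let $\mathcal G$ be the larger event on which (G1) holds, $H\ge L/2$, and the inequality in (G3) holds for $t=(t_0,0)$ when the sum runs over all $m$. The event $\mathcal G$ depends only on the normal data. On it,
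$$H\asymp D\asymp\operatorname{Var}_pU\asymp L,\qquad\sum_m\mathbb E_p|U_m|^3\le CL.$$

### B.2 Smoothed counts

Fix a real Schwartz function $\chi$ on $\mathbb R^k$ whose Fourier transform is 1 on the unit ball and 0 outside the ball of radius 2. For a function $f$ on $u^\perp$, let $\bar f$ be its convolution with $L^{2k}\chi(L^2\,\cdot)$, and put $f^\circ=f-\bar f$.

For a nonzero, nonnegative $\psi\in C_c^\infty(\mathbb R^d)$, set $f_x(v)=\psi(U_xu+\Theta v)$ and
$$n(\psi)=\sum_x\psi(W_x),\qquad\bar n(\psi)=\sum_x\bar f_x(V_x).$$

**Lemma B.2.**

1. *On $\mathcal G$, for continuous compactly supported $f$ and uniformly in $s$,*
$$\sqrt{2\pi\operatorname{Var}_pU}\ \mathbb E_pf(U-s)=e^{-s^2/(2\operatorname{Var}_pU)}\int f+o(1).$$
2. *At a good probe, $c\Lambda\le\bar n(\psi)\le C\Lambda$.*
3. *At a good probe, $|W_x|\le B$ implies $\inf_{\lambda'}\ell_{\lambda'}(x)\ge\ell_\lambda(x)-C/L$.*

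*Proof.* We start with part 2. Put $\psi_b(w)=e^{-bu\cdot w}\psi(w)$. Then $\bar n(\psi)=e^H\mathbb E_pG(Y)$, where $G$ has Fourier transform
$$\Theta^{-k}\,\widehat\psi_b(t_0,t'/\Theta)\,\widehat\chi(t'/L^2).$$

Split $Y=Y'+Y''$, where $Y'$ is the sum over $\mathcal I$. The covariance of $Y'$ lies between $cLI$ and $CLI$, and the third moments of its summands total $O(L^{5/4})$. Its characteristic function is therefore asymptotically Gaussian at scale $L^{-1/2}$. By (G3), its modulus is at most $e^{-cL\min(1,|t|^2)}$ for $|t|\le3L^2$. The frequencies $|t_0|>L^2$ contribute less than $\Theta^{-k}$ times any power of $1/L$, because $\psi$ is smooth. Fourier inversion gives, uniformly in $y$,
$$\mathbb E_pG(Y'+y)=\Theta^{-k}\Big(\mathsf g(-y)\int\psi_b+o(L^{-d/2})\Big).$$
Here $\mathsf g$ is the centred Gaussian density with the covariance of $Y'$. Since $|Y''|\le C\sqrt L$ with probability at least $1/2$, part 2 follows.

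The same argument applied to $U$, without splitting, proves part 1 for smooth $f$. Approximation from above and below gives it for continuous $f$.

For part 3, write $\lambda'=\lambda+\Theta t_0u+t'$ with $t'\perp u$. Then
$$\ell_{\lambda'}(x)-\ell_\lambda(x)=\log\mathbb E_pe^{t\cdot Y}-t\cdot(U_x,V_x).$$
A centred variable $Z$ satisfies $\log\mathbb Ee^Z\ge c\,\mathbb E\min(1,Z^2)\ge c'(1-|\mathbb Ee^{iZ}|^2)$. By (G3), the difference is at least $cL|t|^2-B|t|$ for $|t|\le1$. Convexity finishes the proof. ∎

### B.3 Exact counts

Let $n_B=\#\{x:|W_x|\le B\}$ and $\epsilon_M=e^{-L^{1/3}}$.

**Lemma B.3.**

1. *Let $r\ge1$. If (G1) holds and $H<L/2$, then $\mathbb E_un_B^r\le M^{-1/3}$. On $\mathcal G$, $\mathbb E_un_B^r\le C(\Lambda+\Lambda^r)$.*
2. *If $\Lambda\ge1$, then*
$$\mathbb E_u\big[\mathbf 1_{\rm good}\,\#\{x\in\mathcal S^\star:|W_x|\le1\}\big]\le C/\Lambda+C\epsilon_M,$$
$$\mathbb P_u\big(\text{good, and no }W_x\text{ lies in }(2,3)^d\big)\le C/\Lambda.$$
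3. *On $\mathcal G$, if $\min_iu_i\ge\gamma>0$, then*
$$\mathbb E_u\#\{y:W_y\ge-\mathbf 1,\ |W_y|>B\}\le C\Lambda e^{-cB},$$
*with constants independent of $B$.*

*Proof.* We first establish two facts about tuples of products with $\ell_\lambda\le CL$.

*Nondegeneracy.* Under (G1), if $1_{x_1},\dots,1_{x_n}$ are affinely independent, then
$$\Big|\sum_jt_jz_{x_j}\Big|\ge c|t|/L.\tag{4}$$
Indeed, each $x_j$ uses $O(L)$ non-leaders. By (G1), there is a component in which they all use the leader while some non-leader has probability at least $1/(KL)$. That coordinate gives $|\sum t_j|\le KL|\sum t_jz_{x_j}|$, and hence
$$\Big\|\sum_jt_j1_{x_j}\Big\|_\infty\le(1+KL)\Big|\sum_jt_jz_{x_j}\Big|.$$
Incidence vectors have equal coordinate sums, so these ones are linearly independent. Only finitely many sets of 0–1 rows of length $n$ exist. The left side is therefore at least $c|t|$.

*Regular tuples.* Call $(x_1,\dots,x_n)$ *regular* if each member uses a reagent that no other member uses, and
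$$|z_{x_i}\cdot z_{x_j}-D\mathbf 1\{i=j\}|\le L^{3/4}\quad\text{for all }i,j.$$
Under $p^{\otimes n}$, the first condition fails with probability at most $ne^{-2^{-n}D}$. On $\mathcal G$, Bernstein's inequality bounds the failure probability of the second by $e^{-c\sqrt L}$. So there are at most $Ce^{nH-c\sqrt L}$ irregular $n$-tuples with all $|U_x|\le B$.

The private reagents show that a regular tuple is affinely independent and that its affine hull contains no further product. The affine hull of any $n$ products contains at most $2^n$ products. A dependent tuple of distinct products is thus determined, up to $O(1)$ choices, by an irregular independent subtuple.

*Part 1.* By (4), an independent $n$-tuple has all $|V_x|\le B/\Theta$ with probability at most $C(L/\Theta)^{nk}$. There are $O(e^H)$ products with $|U_x|\le B$, which gives the first claim.

On $\mathcal G$, Lemma B.2 improves this number to $O(e^H/\sqrt L)$. A regular tuple has joint density $O(L^{-nk/2})$. Regular $n$-tuples therefore contribute $O(\Lambda^n)$, while irregular independent ones contribute at most $\epsilon_M\Lambda^n$.

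*Part 2.* Let $Z=n(\psi)-\bar n(\psi)=\sum_xf_x^\circ(V_x)$. We have $|f_x^\circ|\le C$ and $\int|f_x^\circ|\le C\Theta^{-k}$. The Fourier transform of $f_x^\circ$ vanishes on $\{|t|\le L^2\}$.

Expand $\mathbb E_uZ^4$. Suppose that some product appears once in a term and lies outside the affine hull of the others. By (4), its $V_x$ has conditional variance at least $c/L^2$ given theirs. Fourier inversion bounds the term by $e^{-cL^2}$. There are only $M^C$ terms, so these are negligible.

Three distinct 0–1 vectors are affinely independent. Each remaining term therefore has one product four times, two products twice each, or four distinct dependent products. The estimates of part 1 give
$$\mathbb E_uZ^4\le C(\Lambda+\Lambda^2+\epsilon_M\Lambda^3).$$

Choose $\psi_1\ge1$ on the unit ball and $\psi_2$ supported in $(2,3)^d$, with fluctuations $Z_1,Z_2$. A Pareto product in the unit ball forces $n(\psi_2)=0$. At a good probe, Lemma B.2 then bounds the number of such products by
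$$(C\Lambda+|Z_1|)\mathbf 1\{|Z_2|\ge c\Lambda\}\le C(Z_1^4+Z_2^4)/\Lambda^3.$$
This proves the first inequality. Markov's inequality for $Z_2^4$ proves the second.

*Part 3.* In this region, $U_y\in[j,j+1]$ implies $|W_y|\le C(1+|j|)$. By Lemma B.2, that layer contains at most $Ce^{H-bj}/\sqrt L$ products. At most $e^{H-bj-c\sqrt L}$ of them are irregular as 1-tuples. The layer contributes at most $C\Lambda(1+|j|)^ke^{-bj}$. Sum over $j\ge cB-C$. ∎

The Jacobian factor needed below is
$$\mathcal J=\frac{b^{k-1}\Theta^{2k}\det\operatorname{Cov}_pY}{N\operatorname{Var}_pU}.$$
It is bounded at good probes.

**Lemma B.4 (Poisson Limit).** *Fix $u$ and $\eta$, and choose $b$ from the normal data so that $\log\Lambda=\eta$. This is possible with probability tending to one. In probability,*
$$b\to1,\qquad\frac{D\Theta}{\rho M}\to1,\qquad\mathcal J\to1,\qquad\frac{\nabla F(\lambda)-\bar\mu}{\rho M}\to u.$$
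*On $\mathcal G$, the conditional law of $(W_x)$ converges in probability to the Poisson law with intensity $e^{\eta-u\cdot w}$.*

*Proof.* With probability tending to one, no component has three normal values within $L^2/\Theta$ of one another. So, asymptotically, only the two leading reagents of a component matter.

Suppose that their log-odds is $s$, and let $a=1/(1+e^s)$. The component's contributions to $H$, $b^2\operatorname{Var}_pU$ and $D$ are then the binary entropy of $a$, $s^2a(1-a)$ and $2a(1-a)$. Their integrals over $s>0$ are $\pi^2/6$, $\pi^2/6$ and $1$. The log-odds have intensity asymptotic to $\rho M/(b\Theta)$, and the sums have variance $O(L)$. Hence
$$H/L\to k/b,\qquad\operatorname{Var}_pU/L\to k/b^3,\qquad D\Theta/(\rho M)\to1/b.$$
This is uniform in $b$, since the derivatives of the sums are $O_{\mathbb P}(L)$. As $h_0/L\to k$, we get $b\to1$.

Given the normal data, $\operatorname{Cov}_pY$ has mean $\operatorname{diag}(\operatorname{Var}_pU,DI_k)$ and entrywise variance $O_{\mathbb P}(L)$. Thus $\mathcal J\to1$. The law of large numbers for the leaders gives the limit of $\nabla F$.

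By the proof of Lemma B.3, only regular tuples contribute to the limiting factorial moments. The joint density of their $V_x$, at arguments of size $O(1/\Theta)$, is $(1+o(1))(2\pi D)^{-nk/2}$. The factorial moments thus factorize asymptotically. By Lemma B.2, each factor is
$$(2\pi D)^{-k/2}\sum_x\int f_x(v)\,dv=(1+o(1))\,e^\eta\int\psi(w)e^{-u\cdot w}dw.$$
These are the factorial moments of the stated Poisson process. ∎

### B.4 Integration over probes

Let $\omega_B$ be the volume of the ball of radius $B$ in $\mathbb R^d$. Every function $G$ on products satisfies
$$\sum_xG(x)=\frac{\Theta^d}{\omega_B}\int_{\mathbb R^d}\ \sum_{x:\,\Theta|\mu(x)-y|\le B}G(x)\,dy.\tag{5}$$
We apply this to tuple counts anchored at $x$ and to Pareto indicators. Almost surely, $\nabla F$ is a diffeomorphism onto its image. Split the integral into three regions.

**Outer region.** Suppose that $y\notin\nabla F(\{|\lambda|\le A\Theta\})$. The minimizer of $F(\lambda)-\lambda\cdot y$ over that ball lies on its boundary and has $\lambda\cdot y\ge\lambda\cdot\nabla F(\lambda)$. Every product within $C/\Theta$ of $y$ therefore has $\ell_\lambda\le H(\lambda)+C'$.

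Round $\lambda$ to a $1/(10L)$-net of the sphere, which has $O(M^k)$ points. By (E3), these products have $\ell_\lambda\le2H(\lambda)+C''$ at the net point. Each component contributes a bounded entropy of mean $O(1/(A\Theta))$, so
$$\mathbb Ee^{2(r+1)H}\le M^{C_r/A},$$
where $C_r$ does not depend on $A$. For large $A$, the region contributes $O(M^{k+1/2})=o(N)$.

**Inner region.** Suppose that $y\in\nabla F(\{|\lambda|\le\Theta/A\})$. On the boundary sphere, $\mathbb Ee^{-H}\le M^{-cA}$, where $c$ does not depend on $A$. Take an $M^{-3}$-net of that sphere and choose $A$ large. Apply Markov's inequality, Lemma B.1 with exponent $\kappa+4k$, and Lemma B.3(2). Outside probability $O(M^{-\kappa})$, every net point has $H\ge3kL$ and a product with $W_x\in(2,3)^d$.

By (E3) and monotonicity along rays, $H\ge2kL$ on the whole ball. A product within $B/\Theta$ of $y$ then has $\min_{|\lambda|\le2\Theta}\ell_\lambda\ge2kL-2B$, so it anchors no tuple of $\mathcal T_r(R)$.

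For $B=1$, such a product is also dominated. To see this, move $y$ along $\mathbf 1$ to the boundary of the region. The resulting point is within $1/\Theta$ of the image of a net point, which supplies a dominator.

**Probe region.** We have $\det\nabla^2F=\Theta^{-2}\det\operatorname{Cov}_pY$. With $\eta=\log\Lambda$, we also have $d\eta/db=-b\operatorname{Var}_pU$. Probes that violate Lemma B.1 can be discarded. They occupy a set of values of $\eta$ of expected length $o(1)$. Probes with $H<L/2$ contribute $o(N)$, by Lemma B.3(1). Changing variables in (5) gives, up to $o(1)$ in $L^1$,
$$\frac1N\sum_xG(x)=\iint\mathbf 1_{\rm good}\,\frac{\mathcal J}{\omega_B}\sum_{|W_x|\le B}G(x)\,d\eta\,du.\tag{6}$$
At a good probe, Lemma B.2(3) gives, for $|W_x|\le B$,
$$h(x)\ge\eta-bU_x-C/L,\qquad\text{and}\qquad h(x)\le\eta-bU_x\ \text{ if }b\le2.\tag{7}$$

**Proof of Theorem A.1(a).** By (7), the integrand in (6) vanishes for large $\eta$. On the remaining range, Lemma B.3(1) bounds its expectation by $Ce^\eta$ and gives uniform integrability. By Lemma B.4 and (7), it converges in law to $\omega_B^{-1}$ times the Poisson sum
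$$\sum_{|W_0|\le B}\ \sum_{W_1,\dots,W_r}f\big(u,\ \eta-u\cdot W_0,\ (W_j-W_0)_j\big)$$
over distinct points.

The mean of this limit integrates to exactly $\nu_r(f)$. The sum vanishes for $|\eta|>B+R$. It involves only points at bounded mutual distance in a slab of bounded width and bounded intensity, so its variance is $O(B^k)$. The limiting $L^1$ error is therefore $O(B\cdot B^{k/2}/B^d)=O(B^{-k/2})$. The left side of (6) does not depend on $B$, so we may let $B\to\infty$. ∎

**Proof of Theorem A.1(b) and (c).** Use (6) with radius 1. By Lemma B.3(1)–(2), Pareto products at probes with $|\eta|>R'$ contribute at most $Ce^{-R'}+CL\epsilon_M$. On $|\eta|\le R'$, probes with $b\notin[1/2,2]$ contribute $o(1)$. The other probes see only products with $|h(x)|\le R'+3$. This proves (b).

For (c), Lemma B.3(3) handles the directions with $\min_iu_i\ge\gamma$. Directions with $|\min_iu_i|<\gamma$ have total weight tending to zero with $\gamma$. If $\min_iu_i\le-\gamma$, the positive orthant has infinite limiting intensity. By (a), a dominating $B$-neighbour then exists with limiting probability tending to one as $B\to\infty$. ∎

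Call a component *relevant* for $u$ if $\Theta g_m\le L^2$. When $b\ge1/2$, products with $\ell_\lambda\le CL$ use the leader in every other component.

**Proof of Theorem A.1(e).** Represent $|\mathcal T_1(R)|/N$ by (6) with radius 1. As above, we may keep only the probes with $b\in[1/2,2]$ and $|\eta|\le R+3$. The resulting weight $\mathcal Y(u)$ of direction $u$ has $\mathbb E\mathcal Y(u)^2\le C$.

For fixed $u\ne\pm u'$, some component is relevant for both with probability $O(ML^4/\Theta^2)=o(1)$. The set of pairs $(u,u')$ that share a relevant component therefore has measure $o_{\mathbb P}(1)$. By Cauchy–Schwarz, its weight under $\mathcal Y(u)\mathcal Y(u')\,du\,du'$ is also $o_{\mathbb P}(1)$. Outside this set, the two difference vectors have disjoint supports. ∎

### B.5 Isotropy for an arbitrary covariance

**Proof of Theorem A.1(d).** We may assume $\varepsilon\le1/2$. By Lemma B.4 and (6)–(7), all but $o(N)$ tuples, in expectation, have a good probe satisfying (2) with $\varepsilon/2$.

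Round that probe to a net with angular mesh $L^{-4}/\Theta$ and radial mesh $\Theta L^{-4}$, rounding the radius upward. By (E3) and (G1), condition (2) still holds. The net has $\Theta^kL^{O(1)}$ points.

Fix a net point satisfying the last condition of (2). Outside a negligible event, it has at most $L^4$ relevant components. The members of the tuples assigned to it lie in
$$\mathcal X=\{x:\ell_\lambda(x)\le h_0+C\}.$$
This set depends only on the normal data, and each of its members has $p(x)\ge\Theta^{-k}L^{-C}$. Put $\Sigma_1=\Theta^2L\Sigma$, which has bounded norm.

*Diagonal terms.* Apply (R2) under $p$ to $|\Sigma_1^{1/2}z_X|$. For every realization of $\Sigma_1$, at most $\Theta^ke^{-c\sqrt L}$ members of $\mathcal X$ violate the diagonal part of (3).

*Off-diagonal terms.* Set the irrelevant coordinates of each $z_x$ to zero. This causes an error $O(e^{-cL^2})$. For a large integer $n$, let
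$$Q(x,y)=(z_x^\top\Sigma_1z_y/L)^{2n}.$$
Hoeffding's inequality in $y$, together with (E1), gives for every $\Sigma_1$
$$\sum_{x,y\in\mathcal X}Q(x,y)\le C_n\Theta^{2k}L^{C-n}.$$

Let $f(v)=\psi(\Theta v)$ on $u^\perp$, where $\psi\ge0$ is smooth, compactly supported and at least 1 on the ball of radius $2R$. Since $|\bar f|\le C\Theta^{-k}L^{2k}$,
$$\sum_{x\ne y}Q(x,y)f(V_x-V_y)\le C_n\Theta^kL^{C-n}+\Big|\sum_{x\ne y}Q(x,y)f^\circ(V_x-V_y)\Big|.\tag{8}$$
The constant $C$ in the exponent does not depend on $n$.

Expand $Q$ into $L^{O(n)}$ monomials $a(x,y)$ in the coordinates of $z_x$ and $z_y$. Their coefficients depend on $\Sigma$ but are bounded. The monomials themselves are bounded by 1 and depend only on the normal data. It therefore suffices to bound
$$\mathbb E_u\Big(\sum_{x\ne y}a(x,y)f^\circ(V_x-V_y)\Big)^2.\tag{9}$$

The vectors $1_x-1_y$ and $1_{x'}-1_{y'}$ have entries in $\{0,\pm1\}$. Unless they agree up to sign, each is at distance at least $1/2$ from the span of the other. The corresponding term of (9) is then $O(e^{-cL^2})$, as in Lemma B.3.

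If $1_{y'}=1_{x'}-1_x+1_y$, then $x$ has no private reagent in the triple $(x,y,x')$. At most $Ce^{3h_0-cD}\le\Theta^{3k}M^{-c}$ triples have this property, and each contributes $O(\Theta^{-k})$. The opposite sign is symmetric. Hence (9) is at most $C\Theta^{2k}M^{-c}$.

A close pair violating (3) contributes at least $(\varepsilon/2)^{2n}$ to (8). Summing over the net and taking $n$ large shows that $o(N)$ products and pairs violate (3), in expectation. Cauchy–Schwarz and the tuple counts from part (a) extend this to the tuples that contain them. ∎

## Appendix C. The Posterior and the Main Theorems

Let $\mathbb V\subset\mathbb R^{MK}$ be the space of vectors that sum to zero within each component. Directions, levels, relative positions and $\mathcal S^\star$ depend only on the projection of $\xi$ on $\mathbb V^d$. From now on, $\xi$ denotes that projection.

A data $\sigma$-field $\mathcal D$ is *admissible* if, given $\mathcal D$, the columns of $\xi$ are independent Gaussians, with mean matrix $\widehat\xi$ and a common covariance $\Sigma$ satisfying
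$$\|\Sigma\|\le\frac C{\Theta^2L},\qquad\Sigma_{mm}\succeq\frac c{\Theta^2L}I.$$
Here $\Sigma_{mm}$ is the diagonal block of component $m$. The data are *$\tau$-balanced* if, in addition,
$$\Sigma_{mm}=\frac{I+o(1)}{\tau\rho M\Theta}\quad\text{uniformly in }m.$$
It is enough that these bounds hold on a data event of probability tending to one, because the normalized counts are uniformly integrable.

Lemmas C.1–C.4 assume admissible data. Let $\widetilde\xi$ be a conditionally independent posterior draw, with Pareto set $\widetilde{\mathcal S}$.

### C.1 Estimation errors near the front

For a tuple, let $\zeta_j=\Theta(\xi-\widehat\xi)^\top e_j$ be the error in its estimated relative position $w_j$.

**Lemma C.1.** *For fixed $t\in(\mathbb R^d)^r$, we have $\mathbb E\sum_{\mathcal T_r(R)}e^{t\cdot\zeta}=O(N)$.*

*Suppose further that the data are $\tau$-balanced, and that $E_M\in\mathcal D$ satisfies $\mathbb P(E_M)\to p_0$. Restricted to $E_M$ and divided by $N$, the expected counting measure of $(u,h,w,\zeta)$ converges to*
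$$p_0\,\nu_r\otimes\mathcal N(0,\Gamma\otimes I_d),\qquad\Gamma=(I+\mathbf 1\mathbf 1^\top)/\tau.$$

*Proof.* By (E1), all tuples under consideration have $|e_j|^2\le12kL$. Restrict every sum to this deterministic family. For each tuple, set
$$\delta=\Theta\,\Sigma\sum_je_jt_j^\top,\qquad(\Gamma_M)_{ij}=\Theta^2e_i^\top\Sigma e_j.$$
These quantities depend only on the tuple and the data. The Gaussian shift formula gives, for $G\ge0$,
$$\mathbb E[G(\xi+\delta)\mid\mathcal D]=\mathbb E\big[G(\xi)\,e^{t\cdot\zeta-t\cdot\Gamma_Mt/2}\mid\mathcal D\big].\tag{10}$$

The shift adds $\Gamma_Mt=O(1)$ to both $w$ and $\zeta$. Since $\|\delta\|_F\le C/(\Theta\sqrt L)$, it changes $u(x_0)$ by $o(1)$. By (E1)–(E2), it changes a bounded level by $O(1)$. Summing (10) over tuples gives
$$\mathbb E\sum_{\mathcal T_r(R)}e^{t\cdot\zeta}\le C\,\mathbb E|\mathcal T_r(R+C)|=O(N).$$

Now assume balance, and take a subsequential limit $\mathfrak m$ of the counting measures. By the exponential bound, no mass escapes in $\zeta$. So the $(u,h,w)$-marginal of $\mathfrak m$ is $p_0\nu_r$.

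Apply (10) to a continuous, compactly supported function $\phi(u,h,w,\zeta)$. The exponential factor is bounded on its support. By Theorem A.1(d), we may therefore discard tuples that fail to be $\varepsilon$-isotropic either before or after the shift.

For the other tuples, (2)–(3) give
$$\Gamma_M=\Gamma+O(\varepsilon),\qquad\Theta^2z_{x_0}^\top\Sigma e_j=-1/\tau+O(\varepsilon).$$
Applying (E2) in both directions shows that the level increases by $u\cdot\sum_jt_j/\tau+O(\varepsilon)$. Letting $\varepsilon\to0$, we obtain
$$\mathfrak m\big(\phi\,e^{t\cdot\zeta-t\cdot\Gamma t/2}\big)=\int\phi\Big(u,\ h+\frac{u\cdot\sum_jt_j}\tau,\ w+\Gamma t,\ \zeta+\Gamma t\Big)\,d\mathfrak m.$$

This translation of $(h,w)$ preserves $\nu_r$, because $\sum_j(\Gamma t)_j=(r+1)\sum_jt_j/\tau$. Let $\phi$ increase to a function $f(u,h,w)\ge0$. Then
$$\mathfrak m(fe^{t\cdot\zeta})=e^{t\cdot\Gamma t/2}\,p_0\nu_r(f)\quad\text{for every }t,$$
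which identifies $\mathfrak m$. ∎

### C.2 Posterior membership is local

Let $I_x^B$ indicate that no $B$-neighbour of $x$ in the true library dominates $x$ in $\widetilde\xi$.

**Lemma C.2.**
$$\lim_{B\to\infty}\limsup_M\frac1N\,\mathbb E\sum_{x\in\mathcal S^\star}\big|I_x^B-\mathbf 1\{x\in\widetilde{\mathcal S}\}\big|=0.$$

*Proof.* We first control levels in the posterior draw. For $0\le\theta\le\pi/2$, put
$$\xi^\theta=\widehat\xi+(\xi-\widehat\xi)\cos\theta+(\widetilde\xi-\widehat\xi)\sin\theta.$$
Each $\xi^\theta$ has the prior law. Given $(\mathcal D,\xi^\theta)$, the derivative $\dot\xi^\theta$ is centred Gaussian with column covariance $\Sigma$.

The level of $x$ is Lipschitz in $\theta$. Almost everywhere, its derivative is $\dot h=-z_x^\top\dot\xi^\theta\lambda$, evaluated at the minimizing $\lambda$. By (E1), when $|h|\le4R$, this derivative is conditionally centred Gaussian with variance at most a constant independent of $R$.

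A product that passes from $|h|\le R$ to $|h|>4R$ must satisfy
$$\int_0^{\pi/2}|\dot h|\,\mathbf 1\{|\dot h|>R,\ |h|\le4R\}\,d\theta\ge R.$$
By Theorem A.1(a), the expected number of such products is at most $CNe^{4R-cR^2}$. Together with Theorem A.1(b), this shows that all but an arbitrarily small fraction of $\mathcal S^\star$ has bounded level in $\widetilde\xi$.

Apply Theorem A.1(c) to $\widetilde\xi$. Up to another arbitrarily small fraction, each such product that is dominated in $\widetilde\xi$ has a dominator at a bounded relative position $\widetilde w$. The true relative position is $w=\widetilde w-\widetilde\zeta+\zeta$. The error $\widetilde\zeta$ is tight by Lemma C.1. Given $(\mathcal D,\widetilde\xi)$, the error $\zeta$ is centred Gaussian with bounded variance. For large $B$, almost all these dominators are therefore true $B$-neighbours. ∎

**Lemma C.3 (Concentration).** *For every $\mathcal D$-measurable set $S$,*
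$$J(S,\mathcal S^\star)=\frac{\mathsf s(S)}{1-\mathsf s(S)}+o_{\mathbb P}(1).$$
*The same holds with $\widetilde{\mathcal S}$ in place of $\mathcal S^\star$.*

*Proof.* The two statements are equivalent, since $(\mathcal D,\xi)$ and $(\mathcal D,\widetilde\xi)$ have the same law. By Corollary A.2, both $|\widetilde{\mathcal S}|$ and $\sum_xq_x$ equal $N_\star+o_{\mathbb P}(N)$. If $|S|>C_1N$, both sides are $O(1/C_1)+o_{\mathbb P}(1)$. It therefore suffices to prove, for $|S|\le C_1N$, that
$$\sum_{x\in S}\big(\mathbf 1\{x\in\widetilde{\mathcal S}\}-q_x\big)=o_{\mathbb P}(N).$$

Terms with $q_x<\gamma$ contribute at most $2\gamma C_1N$ in $L^1$. The sum of the other terms is the conditional expectation, given $(\mathcal D,\widetilde\xi)$, of
$$\sum_{x\in\mathcal S^\star}c_x\big(\mathbf 1\{x\in\widetilde{\mathcal S}\}-q_x\big),\qquad c_x=\frac{\mathbf 1\{x\in S,\ q_x\ge\gamma\}}{q_x}\le\frac1\gamma.\tag{11}$$
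So it is enough to show that (11) is $o(N)$ in $L^1$.

By Lemma C.2 and Theorem A.1, the following changes cost an arbitrarily small multiple of $N$.

- Replace each bracket by $I_x^B-\mathbb E[I_x^B\mid\mathcal D,\xi]$.
- Keep only products of bounded level that have a bounded number of $B$-neighbours and form an $\varepsilon$-isotropic tuple with them.

Given $(\mathcal D,\xi)$, each remaining $I_x^B$ is a function of the Gaussian vector of relative positions in $\widetilde\xi$. For small $\varepsilon$, its covariance is at least $cI$, by (3) and the lower bound on $\Sigma_{mm}$. By (R4), the conditional variance of the sum is at most
$$C\sum_{e,e'}\Theta^2|e^\top\Sigma e'|.$$
Here $e$ and $e'$ range, with multiplicity, over the $O_{\mathbb P}(N)$ difference vectors involved.

With $Q=\sum_eee^\top$,
$$\sum_{e,e'}(e^\top\Sigma e')^2=\operatorname{tr}(\Sigma Q\Sigma Q)\le\|\Sigma\|^2\sum_{e,e'}(e\cdot e')^2.$$
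By Theorem A.1(e), the last sum is $o_{\mathbb P}(L^2N^2)$. Cauchy–Schwarz makes the conditional variance $o_{\mathbb P}(N^2)$. Uniform integrability of $|\mathcal S^\star|/N$ gives the required $L^1$ bound. ∎

**Lemma C.4 (Bayes Value).** *For $\tau$-balanced data, $\max_S\mathsf s(S)$ converges in probability to the root $\alpha$ of (1).*

*Proof.* By Lemma C.1 and the method of moments, the neighbours and their errors converge jointly to those of Definition 4.1, with $\zeta_j=(G_0-G_j)/\sqrt\tau$. In the posterior draw, the relative positions are $w_j-\zeta_j$ plus fresh Gaussian errors. By Theorem A.1(d), these errors have limiting covariance $\Gamma\otimes I_d$.

Thus $\mathbb E[I_x^B\mid\mathcal D,\xi]$, at a uniformly chosen Pareto product, converges in law to the version of $q(\tau)$ that uses only the points with $|w_j|\le B$. Lemma C.2 removes the truncation. For Lipschitz $\phi$, and for events $E_M$ as in Lemma C.1, we obtain
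$$\frac1{N_\star}\mathbb E\Big[\mathbf 1_{E_M}\sum_xq_x\phi(q_x)\Big]=\frac1{N_\star}\mathbb E\Big[\mathbf 1_{E_M}\sum_{x\in\mathcal S^\star}\phi(q_x)\Big]\to p_0\,\mathbb E\phi(q(\tau)).$$
The data events $E_M$ are arbitrary. Hence $N_\star^{-1}\sum_xq_x\phi(q_x)\to\mathbb E\phi(q(\tau))$ in $L^1$.

Take $\phi(q)=(1-\alpha/q)_+$. By (1),
$$\max_S\Big(\sum_{x\in S}q_x-\alpha|S|\Big)=\sum_x(q_x-\alpha)_+=\alpha\sum_xq_x+o_{\mathbb P}(N).$$
The denominator of $\mathsf s$ is at least $N_\star-o_{\mathbb P}(N)$, so the claim follows. ∎

### C.3 The limit curve

**Lemma C.5.** *Equation (1) has a unique root in $(0,1/2)$. The function $\Psi$ is continuous on $[0,\infty]$, and $1-\Psi(\tau)\asymp\min\{1,\tau^{-1/2}\}$.*

*Proof.* Let $Z,Z'$ be independent standard Gaussian vectors, and put $a=\sqrt{2/\tau}\,(Z-Z')$ and $a_-=\max(-a,0)$. Here $Z'$ represents the total displacement of the origin. Given $u,\mathcal E,Z'$, the number of its dominators is Poisson with mean
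$$n_\tau=\mathcal E\,\mathbb E\big[e^{u\cdot a}-e^{-u\cdot a_-}\mid u,Z'\big].$$
Hence $\mathbb E(1-q(\tau))=\mathbb E(1-e^{-n_\tau})\in(0,1)$. The left side of (1) is continuous and nonincreasing in $\alpha$. It is positive near 0 and below $1/2$ at $\alpha=1/2$, so the root exists and is unique.

For $\tau$ bounded away from zero, only finitely many points can ever dominate the displaced origin, almost surely. Ties have probability zero. Therefore $q(\tau)$ is continuous in $L^1$, and so $\alpha$ is continuous.

As $\tau\to0$,
$$n_\tau\ge\mathcal E\big(e^{1/\tau-\sqrt{2/\tau}\,u\cdot Z'}-1\big)\to\infty,$$
so $\alpha\to0$. As $\tau\to\infty$, dominated convergence gives
$$\sqrt\tau\,\mathbb E(1-q(\tau))\to\sqrt2\,\mathbb E[u\cdot(Z-Z')_+]>0.$$
Finally, (1) can be rewritten as
$$1-2\alpha=\mathbb E\min\{1-\alpha,\ \alpha(1-q)/q\}.$$
The right side lies between $\alpha\,\mathbb E(1-q)$ and $2\,\mathbb E(1-q)$. Since $1-\Psi=(1-2\alpha)/(1-\alpha)$, the result follows. ∎

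### C.4 End-to-end assembly

Let $a_t$ be the projection on $\mathbb V$ of the incidence vector of the $t$-th pull, and let $\bar a$ be the average of these vectors. The selection probabilities depend only on observed data. So the posterior is Gaussian under every algorithm, and its precision on $\mathbb V$ satisfies
$$I+\sigma^{-2}\sum_t(a_t-\bar a)(a_t-\bar a)^\top\ \preceq\ \Sigma^{-1}\ \preceq\ I+\sigma^{-2}\sum_ta_ta_t^\top.\tag{12}$$
The two bounds correspond to a flat prior on $\bar\mu$ and to a known $\bar\mu$. Every diagonal block of $\sum_ta_ta_t^\top$ has trace at most $T(K-1)/K$.

**Proof of Theorem 4.3.** Let $0<\tau<\infty$ and $\gamma>0$. We give the learner extra information that makes its data balanced.

First reveal $\bar\mu$, together with an independent Gaussian observation of $\xi$ of precision $(\gamma T/\sigma^2)I$. The resulting precision $\Omega$ satisfies
$$\Omega\succeq\frac{\gamma T}{\sigma^2}I,\qquad\Omega_{mm}\preceq\beta I,\qquad\beta=1+\Big(\gamma+\frac{K-1}K\Big)\frac T{\sigma^2}.$$

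Let $\Delta$ minimize $\operatorname{tr}\Delta/\beta-\log\det(\Omega+\Delta)$ over block-diagonal positive semidefinite matrices. The objective is coercive and strictly convex, so $\Delta$ exists and is unique. Reveal a further Gaussian observation of precision $\Delta$. The posterior covariance becomes $\Sigma=(\Omega+\Delta)^{-1}$.

The optimality conditions state that $S_m=I/\beta-\Sigma_{mm}$ is positive semidefinite and that $\Delta_{mm}S_m=0$. Suppose that $S_m$ has a unit eigenvector $y$ with a positive eigenvalue. Then $\Delta y=0$, and Cauchy–Schwarz gives
$$y^\top\Sigma y\ge\frac1{y^\top(\Omega+\Delta)y}\ge\frac1\beta.$$
This contradicts $y^\top S_my>0$. Hence $\Sigma_{mm}=I/\beta$ for every $m$.

The enlarged data are therefore $(K-1+K\gamma)\tau$-balanced, and the original recommendation is measurable with respect to them. Lemmas C.3 and C.4 give
$$J(\widehat{\mathcal S}_T,\mathcal S^\star)\le\Psi\big((K-1+K\gamma)\tau\big)+o_{\mathbb P}(1).$$
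Let $\gamma\to0$ and use continuity. For $\tau=0$, allow a budget $\tau'T_c$ and let $\tau'\to0$. For $\tau=\infty$ there is nothing to prove. ∎

**Proof of Theorem 4.2.** Let $0<\tau<\infty$. Uniform pulls have covariance $I/K$ on $\mathbb V$, and $T|\bar a|^2=O_{\mathbb P}(M)=o_{\mathbb P}(T)$. By (R3) and (12),
$$\Sigma=\frac{K\sigma^2}T\,(I+o_{\mathbb P}(1))$$
in operator norm. The data are $\tau$-balanced, so Lemmas C.3 and C.4 give the result. The case $\tau=0$ follows from Theorem 4.3.

Let $\tau=\infty$. The quantity $\mathbb E\sum_xq_x(1-q_x)$ decreases as data are added. Compare it with its value after $\tau'T_c$ pulls, using the proof of Lemma C.4, and let $\tau'\to\infty$. This gives
$$\mathbb E\sum_xq_x(1-q_x)=o(N).\tag{13}$$
Every data-measurable set $S$ satisfies
$$\mathbb E\big[|S\triangle\mathcal S^\star|\ \big|\ \mathcal D\big]=\Big(|S|+\sum_xq_x\Big)(1-2\mathsf s(S)).$$
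By (13), the set $\{x:q_x>1/2\}$ has $\mathsf s\to1/2$. The maximizer then also has $\mathsf s\to1/2$, and its size is $O_{\mathbb P}(N)$. Its symmetric difference from $\mathcal S^\star$ is therefore $o_{\mathbb P}(N)$. ∎

**Proof of Corollary 4.4.** By Lemma C.5, there are $c,C>0$, depending only on $K$ and $d$, such that
$$\Psi\big((K-1)c/\varepsilon^2\big)<1-\varepsilon<\Psi(C/\varepsilon^2)\qquad(0<\varepsilon\le1/2).$$
Apply Theorems 4.2 and 4.3 and bounded convergence. ∎

**Proof of Theorem 5.1.** Passing to a subsequence, assume that $T/T_c\to\tau\in[0,\infty]$.

If $0<\tau<\infty$, the uniform pulls, (R3) and (12) give $\|\Sigma\|\le C/T$ with probability tending to one. The upper bound in (12) gives $\Sigma_{mm}\succeq((\Sigma^{-1})_{mm})^{-1}\succeq(c/T)I$. The data are admissible, so Lemma C.3 applies to both scores.

If $\tau=0$, the two scores have the same law, and both tend to zero by Theorem 4.3.

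If $\tau=\infty$, the uniform pulls alone yield (13). Hence $\mathbb E|\widetilde{\mathcal S}_T\triangle\mathcal S^\star|=2\,\mathbb E\sum_xq_x(1-q_x)=o(N)$, and the two scores differ by $o_{\mathbb P}(1)$. ∎
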